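# EXACT ALMOST SURE RATES FOR JUMP VALUES OF A REGRESSION FUNCTION WITH UNKNOWN ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz function with finitely many jumps added is observed with iid errors on an equally spaced design. Estimators are proposed which, almost surely and for every error distribution, eventually find the number of jumps, and recover their locations at the rate $\log n/n$ and their sizes at the rate $(\log n/n)^{1/3}$. Suppose further that a Lipschitz bound $L$ is given, and that the Hellinger distance $H(u)$ between the unknown error density and its shift by $u$ is regularly varying with positive index and satisfies a tail condition. Then the error of the estimated sizes is almost surely at most $(1+o(1))\psi_n$, where $n\psi_nH^2(\psi_n)=L\log n$. No estimator achieves a smaller constant over the whole class of regression functions, even if the error density is known.

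*Key words and phrases.* Nonparametric regression, jump point, size of jump value, strong convergence rate, Hellinger distance, adaptive estimation.

## 1. Introduction.

When an intervention shifts the level of a slowly varying response, its effect is the size of a jump of the regression function. How accurately this size can be recovered depends on the whole error distribution. Local averages are governed by the error variance. They are therefore unreliable under heavy tails, and they waste information when the error density has an edge or a sharp peak.

For a Lipschitz function with jumps, and errors with more than two moments, Wu and Chu (1993) study differences of kernel estimators. Their Theorem 1 gives strong convergence rates and joint asymptotic normality. The strong rate for the locations is at best $n^{-(1+\theta)/(1+4\theta)}\log n$, where $\theta>0$. The strong rate for the sizes is at best $n^{-1/3}\log n$ times a diverging factor.

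The location problem has since been studied thoroughly. For the rate $1/n$ in probability, see Loader (1996), Müller and Song (1997) and Gijbels, Hall and Kneip (1999). The size problem is close to estimation at a point. Hall (1991) gives exact strong rates of kernel regression estimators. For Gaussian errors, exact minimax constants are given by Korostelev (1993) and Donoho (1994) in the supremum norm, and by Korostelev (1996) for large deviations.

For other errors, rates are governed by the Hellinger distance; see Ibragimov and Has'minskii (1981) and Donoho and Liu (1991). The closest results with an unknown irregular error density are those of Jirak, Meister and Reiß (2014), for one-sided errors, and Baraud, Birgé and Sart (2017), for global losses. Both concern rates and not exact constants. Young, Shah and Samworth (2026) adapt to the errors through their score function. In the location model, Compton and Valiant (2025) and Wang and Gao (2026) adapt to the Hellinger rate under symmetry and shape constraints, and the former show that symmetry and unimodality do not suffice in finite samples.

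This paper improves both strong rates in Theorem 1 of Wu and Chu (1993) and removes the moment condition. The main result concerns the sizes. Given a Lipschitz bound, we find the best possible strong rate together with its constant, for every error density satisfying conditions (A.3) and (A.4) below. One estimator attains it without knowing the density. The conditions involve no moments, symmetry or shape constraints, and they cover regular and irregular densities alike. To our knowledge, neither this constant nor its adaptive attainment has been obtained before. Limiting distributions are not considered.

Section 2 constructs the estimators and Section 3 states the results. Examples are given in Section 4 and proofs in Section 5.

## 2. Regression settings and estimators.

The observations are

$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{2.1}$$

where

$$m(x)=r(x)+\sum_{j=1}^p d_jI_{[t_j,1]}(x). \tag{2.2}$$

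Here $r$ is continuous, $p\ge0$, $0<t_1<\dots<t_p<1$ and $d_j\ne0$. All of these are unknown, as is the distribution $F$ of the iid sequence $\varepsilon_1,\varepsilon_2,\dots$. The same sequence serves for every $n$, and an estimator at sample size $n$ uses that sample only. Errors drawn afresh for each $n$ are treated in Theorem 4.

The construction has one input, a number $L>0$. Put

$$q=\max(8,\lceil\log\log n\rceil),\qquad \kappa=\lceil(\log n)^{1/2}\rceil,\qquad \ell=\lceil(\log n)^2\rceil .$$

Ties are broken by a fixed rule, and an estimate is set to $0$ if it is undefined.

*Locations.* A run is a set of consecutive indices. Let $J,J'$ be runs of length $k$, with ordered observations $Y_{(v)}$ and $Y'_{(v)}$, and let $\gamma=\lceil3(k\log n)^{1/2}\rceil$. Define

$$D^-=\max_{1\le v\le k-\gamma}\big(Y'_{(v)}-Y_{(v+\gamma)}\big),\qquad D^+=\min_{1\le v\le k-\gamma}\big(Y'_{(v+\gamma)}-Y_{(v)}\big), \tag{2.3}$$

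with $D^\pm=\pm\infty$ if $\gamma\ge k$. These are Kolmogorov–Smirnov bounds for a shift; compare Doksum and Sievers (1976).

For $k\le\ell$, flag the pair $(\tau,k)$ if $D^->n^{-1/2}$ or $D^+<-n^{-1/2}$ for $J=\{\tau-k,\dots,\tau-1\}$ and $J'=\{\tau,\dots,\tau+k-1\}$. Choose a flagged pair with the smallest $k$ and record its $\tau$. Delete all flagged pairs $(\tau',k')$ with $|\tau'-\tau|\le2\ell$, and repeat until none is left. Preferring the narrowest interval is an idea of Baranowski, Chen and Fryzlewicz (2019). Let $\hat\tau_1<\dots<\hat\tau_{\hat p}$ be the recorded values, and put $\hat t_j=\hat\tau_j/n$.

*Tests.* For $a,b\ge0$, let $z(a,b)$ be the median of $1/q$, $b/a$ and $q$, where $0/0=1$. Let $I$ be an index set and $w:\mathbb R\to[0,1]$ a weight. For families $a=(a_i)$ and $b=(b_i)$ of nonnegative square-integrable functions, set

$$T(a,b)=\sum_{i\in I}\Big\{w(Y_i)\log z\big(a_i(Y_i),b_i(Y_i)\big)-\frac12\int w\,(b_i^2-a_i^2)\Big\},\qquad \|a-b\|^2=\sum_{i\in I}\int w\,(a_i-b_i)^2. \tag{2.4}$$

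This is a weighted form of the clipped likelihood ratio of Huber (1965). It satisfies $T(b,a)=-T(a,b)$.

A *zigzag of order $k$* on $[0,W]$ is a continuous function with slope $L$ or $-L$ on each of $k$ equal subintervals. Zigzags have the following property.

(Z) If $M$ is $L$-Lipschitz on $[0,W]$ and $|c-M(0)|\le LW/k$, then some zigzag of order $k$ starting at $c$ stays within $2LW/k$ of $M$.

Indeed, the slopes can be chosen in turn so that the error at every knot is at most $LW/k$, and the error is $2L$-Lipschitz.

*The error density.* This step uses the T-estimation method of Le Cam (1973) and Birgé (2006). In (2.4), take $I=\{1,\dots,\lfloor n/q\rfloor\}$ and $w=I_{[-4q,4q]}$. For each $k\le n$ and each zigzag $\mu$ of order $k$ on $[0,1]$ with $\mu(0)=0$, consider the families

$$\big(g(\cdot-\mu(x_i))\big)_{i\in I}.$$

Here $g\ge0$, $\int g^2\le1$, and $g$ vanishes outside $[-5q,5q)$ and is constant on each interval $[l/k,(l+1)/k)$. These families form a bounded set in a linear space of dimension at most $10qk$. Fix a maximal subset whose mutual distances exceed $(10qk)^{1/2}$.

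Let $\mathcal A$ be the disjoint union of these subsets, and let $k(a)$ be the order attached to $a\in\mathcal A$. Say that $b$ *beats* $a$ if $T(a,b)\ge q^2(k(b)-k(a))$. Let $\hat a$ minimize $\max\{\|a-b\|:b\text{ beats }a\}$ over $\mathcal A$, and let $\hat g$ be its step function. Put

$$\hat H^2(u)=\frac12\int_{-q}^q\big(\hat g(y-u)-\hat g(y)\big)^2dy,\qquad \hat\psi=\min\{u\in[0,1]:nu\hat H^2(u)\ge L\log n\}, \tag{2.5}$$

with $\hat\psi=1$ if the set is empty.

*Sizes.* Let $\tau=\hat\tau_j$ and $W=2\hat\psi/L$. In (2.4), now take

$$I=\{i:\ell<|i-\tau|\le nW\},\qquad w(y)=\min\{1,(q-|y|)_+\}.$$

A *candidate* is a pair $\nu=(\nu_-,\nu_+)$ of zigzags of order $\kappa$ on $[0,W]$, with starting values in $(\hat\psi/\kappa)\mathbb Z\cap[-q,q]$. Write $\nu_i=\nu_\pm(|i-\tau|/n)$, using the sign of $i-\tau$, and put

$$d(\nu)=\nu_+(0)-\nu_-(0),\qquad a^\nu=\big(\hat g(\cdot-\nu_i)\big)_{i\in I}.$$

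Say that $\nu'$ beats $\nu$ if $T(a^\nu,a^{\nu'})\ge0$. Define

$$R(\nu)=\max\Big\{2\hat\psi,\ \max_{\nu'\text{ beats }\nu}|d(\nu')-d(\nu)|\Big\}-\hat\psi,\qquad \tilde d_j=\max_\nu\,\{d(\nu)-R(\nu)\}.$$

Of any two candidates one beats the other, and $R\ge\hat\psi$. Hence $|d(\nu)-d(\nu')|\le R(\nu)+R(\nu')$, and therefore

$$|\tilde d_j-d(\nu)|\le R(\nu)\quad\text{for every candidate }\nu. \tag{2.6}$$

A last step guards against an unsuitable $L$ or $F$. Let $k_n=\lceil n^{2/3}(\log n)^{1/3}\rceil$ and $\omega_n=2L(k_n+\ell)/n$. Compute (2.3) for the runs of length $k_n$ that end at $\tau-\ell-1$ and start at $\tau+\ell+1$. The estimator of $d_j$ is

$$\hat d_j=\operatorname{median}\big(D^--\omega_n,\ \tilde d_j,\ D^++\omega_n\big). \tag{2.7}$$

## 3. Results.

When $F$ has a density $f$, write $s=f^{1/2}$, $s_u=s(\cdot-u)$ and

$$H^2(u)=\frac12\int(s-s_u)^2 .$$

Each theorem uses some of the following assumptions.

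(A.1) The function $r$ is Lipschitz with some constant $L'$.

(A.2) The function $r$ is Lipschitz with the constant $L$ used in Section 2.

(A.3) $F$ has a density, and for some $\alpha\in(0,2]$ and all $x>0$, $H^2(xu)/H^2(u)\to x^\alpha$ as $u\downarrow0$.

(A.4) $H(u)^{-2}\int_{|y|>Q}(s-s_u)^2\,dy\to0$ as $u\to0$ and $Q\to\infty$ jointly.

Under (A.3), let $\psi_n$ be the smallest positive solution of

$$n\psi_nH^2(\psi_n)=L\log n. \tag{3.1}$$

Theorem 1 applies to all error distributions. Theorems 2 and 3 are the main results, and together they give the exact strong rate for the sizes. Theorem 4 covers errors drawn afresh for each $n$.

**THEOREM 1.** *Assume* (A.1), *and let $F$ and $L>0$ be arbitrary. Almost surely, $\hat p=p$ for all large $n$, and for $j=1,\dots,p$,*

$$\hat t_j-t_j=O(\log n/n),\qquad \hat d_j-d_j=O\big((\log n/n)^{1/3}\big). \tag{3.2}$$

**THEOREM 2.** *Assume* (A.2)–(A.4). *Almost surely, $\hat\psi/\psi_n\to1$, and for $j=1,\dots,p$,*

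$$\limsup_{n\to\infty}\frac{|\hat d_j-d_j|}{\psi_n}\le1. \tag{3.3}$$

**THEOREM 3.** *Assume* (A.3). *Let $\bar d_n$ be any sequence of estimators, possibly depending on $F$ and $L$. There is a function $m$, not depending on $n$, that satisfies* (A.2) *with $p=1$, $t_1=\frac12$ and $d_1\in[\frac12,\frac32]$, and for which*

$$\limsup_{n\to\infty}\frac{|\bar d_n-d_1|}{\psi_n}\ge1\quad a.s. \tag{3.4}$$

**THEOREM 4.** *Suppose that the errors for different sample sizes are independent. In* (2.5), *replace $u\hat H^2(u)$ by $\int_0^u\hat H^2$. Then Theorems* 1–3 *hold, under their respective assumptions, with $\psi_n$ replaced by $\psi_n^*=(1+\alpha)^{1/(1+\alpha)}\psi_n$.*

**REMARK 1** (Comparison with kernel-type estimators). Both rates in (3.2) are faster than the corresponding rates of Wu and Chu (1993). No moments are needed, $p$ is unknown, and the $|d_j|$ need not be distinct. Under (A.2)–(A.4), the rate for the sizes is $\psi_n=n^{-1/(1+\alpha)+o(1)}$, which gains a power of $n$ whenever $\alpha<2$.

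**REMARK 2** (Why the density need not be known). At resolution $\delta$, the regression function and the error density each have about $1/\delta$ parameters. The density can thus be learned with squared Hellinger error about $H^2(\delta)+1/(n\delta)$. Because of the factor $\log n$ in (3.1), this is $o(H^2(\psi_n))$ for $\delta=\psi_n/\kappa$. Lemma 4 makes this count precise.

**REMARK 3** (Confidence intervals for the sizes). Assume (A.2)–(A.4) and let $0<\theta<1$. Almost surely, the intervals $\hat d_j\pm(1+\theta)\hat\psi$ contain $d_j$ for all large $n$. By Theorem 3 applied to midpoints, no intervals of half-length $(1-\theta)\psi_n$ have this property for all $m$ satisfying (A.2).

**REMARK 4** (Scope). The limits are for fixed $F$ and $m$, and no uniformity in $F$ is claimed. The exact constant requires a valid bound $L$. The size estimator involves exhaustive searches, and its computation and finite-sample behavior are not studied here.

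## 4. Examples.

The triangle inequality gives $H(ku)\le kH(u)$ for positive integers $k$, so $H(u)\ge c|u|$ near $0$ for some $c>0$. Hence (A.4) holds whenever $s$ is absolutely continuous with a square-integrable derivative outside a bounded interval. In particular, it holds for every compactly supported density.

Suppose the Fisher information $\mathcal I=4\int(s')^2$ is finite. Then $(s-s_u)/u\to s'$ in $L^2$, so $H^2(u)\sim\mathcal Iu^2/8$ and

$$\psi_n\sim2\Big(\frac{L\log n}{n\,\mathcal I}\Big)^{1/3}.$$

This covers normal, Laplace and Cauchy errors. For normal errors the constant is twice the supremum-norm constant of Korostelev (1993).

For errors uniform on an interval of length one, $H^2(u)=|u|$ for $|u|\le1$. Thus $\psi_n=(L\log n/n)^{1/2}$ for large $n$.

For gamma errors of shape $\alpha<2$, rescaling the integral near the origin gives $H^2(u)\sim c_\alpha|u|^\alpha$ with $c_\alpha>0$. Thus $\psi_n\sim(L\log n/(c_\alpha n))^{1/(1+\alpha)}$, which is faster than $n^{-1/2}$ when $\alpha<1$. The same estimator attains all of these bounds.

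## 5. Proofs.

Inequalities below are asserted for all large $n$. The letter $C$ denotes constants that do not depend on $n$, $\tau$ or $\nu$. We write $\psi=\psi_n$, $\beta=1/(1+\alpha)$ and $\eta=\kappa^{-\alpha/4}$. Then $q^\lambda\eta\to0$ for every fixed $\lambda$. Four lemmas are needed.

**LEMMA 1.** *Almost surely, for all large $n$, the following holds for all $k$ and all runs $J,J'$ of length $k$. If $m(x_i)$ is within $\omega$ of $c$ on $J$, and within $\omega$ of $c+d$ on $J'$, then*

$$D^--2\omega\le d\le D^++2\omega .$$

*If also $\gamma\le k/16$, then $|D^\pm-d|\le2\omega+C(\log n/k)^{1/2}$, where $C$ depends only on $F$.*

PROOF. Changing each observation by at most $\omega$ changes each order statistic by at most $\omega$. It therefore suffices to take $Y_i=\varepsilon_i$ and $d=\omega=0$.

The empirical distribution function $\hat F$ of a run satisfies $P(\sup|\hat F-F|>x)\le2e^{-2kx^2}$ [Massart (1990)]. There are at most $n^2$ runs. By the Borel–Cantelli lemma, eventually every run satisfies $\sup|\hat F-F|\le(2\log n/k)^{1/2}\le\gamma/(2k)$. Then $\varepsilon'_{(v)}\le\varepsilon_{(v+\gamma)}$ and $\varepsilon_{(v)}\le\varepsilon'_{(v+\gamma)}$. Consequently,

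$$0\le-D^-\le\min_v\big(\varepsilon'_{(v+2\gamma)}-\varepsilon'_{(v)}\big),\qquad 0\le D^+\le\min_v\big(\varepsilon_{(v+2\gamma)}-\varepsilon_{(v)}\big).$$

Choose $Q$ with $F(-Q)<1/8$ and $F(Q)>7/8$. If $\gamma\le k/16$, the order statistics with ranks in $[k/4,3k/4]$ lie in $[-Q,Q]$. These ranks contain at least $k/(8\gamma)$ consecutive steps of length $2\gamma$. Both minima are thus at most $16Q\gamma/k$. □

In the next lemma, the weight in (2.4) may depend on $i$.

**LEMMA 2.** *Let the observations in* (2.4) *be independent with densities $\varphi_i^2$, where $\varphi_i\ge0$.*

(i) $\log Ee^{T(a,b)}\le-(\frac12-\frac2q)\|a-b\|^2+2q\|\varphi-a\|^2$.

(ii) *If $\lambda\ge2$ and $\Delta=\|a-\varphi\|+\|b-b'\|$, then*

$$\log Ee^{\lambda(T(a,b)-T(\varphi,b'))}\le3\lambda^2q^{2\lambda}\Delta\,(\Delta+\|\varphi-b'\|).$$

(iii) *If $T'$ uses weights $w_i'$ with $|w_i-w'_i|\le\omega$, then*

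$$\log Ee^{(T(\varphi,b)-T'(\varphi,b))/\omega}\le2q\sum_i\int(\varphi_i-b_i)^2 .$$

PROOF. We use $\log x\le x-1$, and $x^w-1\le w(x-1)$ for $w\in[0,1]$. These reduce each claim to a pointwise inequality, in which we omit $i$. Put $z=z(a,b)$ and

$$V(a,b)=\varphi^2(z-1)-\tfrac12(b^2-a^2)=(\varphi^2-a^2)(z-1)+U(a,b)-\tfrac12(a-b)^2,$$

where $U(a,b)=a(az-b)=a(a/q-b)_+-a(b-qa)_+$. Since $|a(z-1)|\le|a-b|$,

$$(\varphi^2-a^2)(z-1)\le2|\varphi-a||a-b|+q(\varphi-a)^2. \tag{5.1}$$

Also $U\le(a-b)^2/q$, and $2|\varphi-a||a-b|\le(a-b)^2/q+q(\varphi-a)^2$. Hence

$$V(a,b)\le-(\tfrac12-\tfrac2q)(a-b)^2+2q(\varphi-a)^2. \tag{5.2}$$

The left side of (i) is at most $\sum\int wV$, so (i) follows.

For (ii), put $z'=z(\varphi,b')$, $\delta=|a-\varphi|+|b-b'|$ and $\Gamma=|\varphi-b'|$. The left side is at most $\sum\int w\Xi$, where

$$\Xi=\varphi^2\big((z/z')^\lambda-1\big)-\tfrac\lambda2\big\{(b^2-a^2)-(b'^2-\varphi^2)\big\}.$$

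Since $az$ is the median of $a/q$, $b$ and $qa$, we have $|az-\varphi z'|\le q\delta$, and so $\varphi|z-z'|\le2q\delta$. Taylor's formula on $[q^{-2},q^2]$ gives

$$\varphi^2\big((z/z')^\lambda-1\big)\le\lambda\varphi^2(z/z'-1)+2\lambda^2q^{2\lambda}\delta^2 .$$

Moreover,

$$\varphi^2(z/z'-1)-\varphi^2(z-z')=\varphi(z-z')\cdot\varphi(1-z')/z'\le2q^2\delta\Gamma .$$

Therefore

$$\Xi\le\lambda\{V(a,b)-V(\varphi,b')\}+2\lambda q^2\delta\Gamma+2\lambda^2q^{2\lambda}\delta^2 .$$

The function $U$ is continuous and piecewise smooth, and both its partial derivatives are bounded in absolute value by $2|a-b|$. On the segment from $(\varphi,b')$ to $(a,b)$, the two coordinates differ by at most $\Gamma+\delta$. With (5.1), this gives $V(a,b)-V(\varphi,b')\le(q+5)\delta(\Gamma+\delta)$. Thus $\Xi\le3\lambda^2q^{2\lambda}\delta(\Gamma+\delta)$, and the Cauchy–Schwarz inequality yields (ii).

For (iii), let $v=(w-w')/\omega\in[-1,1]$. The integrand to be bounded is $\varphi^2(z(\varphi,b)^v-1)-\frac v2(b^2-\varphi^2)$. It is at most $vV(\varphi,b)$ if $v\ge0$, and at most $|v|V(b,\varphi)$ if $v<0$. By (5.2), both are at most $2q(\varphi-b)^2$. □

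**LEMMA 3.** *Under* (A.3), *$\psi_n=n^{-\beta+o(1)}$, and $\psi_{n'}\sim\psi_n$ whenever $n'\sim n$. For some $u_0>0$,*

$$H^2(u)\le2(u/u')^{\alpha/2}H^2(u'),\qquad0<u\le u'\le u_0. \tag{5.3}$$

*Assume also* (A.4), *and let $H_v^2(u)=\frac12\int v\,(s-s_u)^2$. For each fixed $K\ge1$, uniformly over weights with $I_{[-q/2,q/2]}\le v\le1$,*

$$\sup_{|x|\le K}\Big|\frac{H_v^2(x\psi)}{H^2(\psi)}-|x|^\alpha\Big|\to0, \tag{5.4}$$

$$\inf_{|x|\ge K}\frac{H_v^2(x\psi)}{H^2(\psi)}\ge\frac{K^{\alpha/2}}4. \tag{5.5}$$

*For $v\equiv1$,* (5.4) *does not need* (A.4).

PROOF. The function $H$ is even, continuous and positive away from $0$, and it tends to $1$ at infinity. Hence $\psi_n\to0$. The convergence in (A.3) is uniform for $x\in(0,K]$, and (5.3) is Potter's bound; see Theorems 1.5.2 and 1.5.6 of Bingham, Goldie and Teugels (1987). The claims on $\psi_n$ follow from (3.1), since $uH^2(u)$ is regularly varying with index $1+\alpha$. Uniform convergence and (A.4) give (5.4).

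By (A.4), after decreasing $u_0$, we have $H_v^2(u)\ge H^2(u)/2$ for $|u|\le u_0$. With (5.3), this proves (5.5) for $|x|\psi\le u_0$. For $|u|>u_0$, the Cauchy–Schwarz inequality gives

$$\sqrt2H_v(u)\ge\int_{-q/2}^{q/2}s(s-s_u)\ge H^2(u)-P(|\varepsilon_1|>q/2).$$

The right side is bounded away from $0$, while $H(\psi)\to0$. □

**LEMMA 4.** *Assume* (A.2)–(A.4). *There are an event $G_n$ with $P(G_n)\ge1-n^{-2}$ and a random number $c$ with $|c|\le\sup|m|+1$, both determined by $(\varepsilon_i)_{i\le n/q}$, such that on $G_n$,*

$$\int_{-3q}^{3q}(\hat g-s_c)^2\le\eta H^2(\psi). \tag{5.6}$$

*Moreover, $\hat\psi/\psi\to1$ uniformly on $G_n$.*

PROOF. For large $n$, $m=r$ on $[0,1/q]$, and every zigzag starting at $0$ is bounded by $1$ there. Put $\varphi_i=s_{m(x_i)}$ and $k^*=\lceil\kappa/\psi\rceil$. By (3.1) and Lemma 3,

$$\log n\le k^*\le n,\qquad k^*\le CnH^2(\psi)/\kappa .$$

By (Z), some zigzag of order $k^*$ starting at $0$ is within $2L/k^*$ of $r-r(0)$. Averaging $s_{m(0)}$ over intervals of length $1/k^*$ causes a squared $L^2$ error of at most $2k^*\int_0^{1/k^*}H^2$. By (5.3) and the maximality of the separated sets, some $a^*\in\mathcal A$ with $k(a^*)=k^*$ satisfies

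$$\|a^*-\varphi\|^2\le Cn\kappa^{-\alpha/2}H^2(\psi)+Cqk^*. \tag{5.7}$$

By comparison of volumes, a separated set of order $k$ has at most $(2j+1)^{10qk}$ points within $j(10qk)^{1/2}$ of $a^*$. There are $2^k$ such sets. Since $q\to\infty$,

$$\sum_{b\in\mathcal A}e^{-q^2k(b)-\|a^*-b\|^2/8}\le\sum_{k\ge1}2^ke^{-q^2k}\Big(\sum_{j\ge1}(2j+1)e^{-(j-1)^2/8}\Big)^{10qk}\le1 .$$

By Lemma 2(i) and $q\ge8$,

$$P(b\text{ beats }a^*)\le\exp\big\{q^2k^*-q^2k(b)-\tfrac14\|a^*-b\|^2+2q\|a^*-\varphi\|^2\big\}.$$

Let $G_n$ be the event that every $b$ beating $a^*$ satisfies

$$\|a^*-b\|^2\le\chi:=8\big(q^2k^*+2q\|a^*-\varphi\|^2+2\log n\big).$$

The two preceding bounds give $P(G_n^c)\le n^{-2}$.

One of $\hat a$ and $a^*$ beats the other. By the definition of $\hat a$, it follows that $\|\hat a-a^*\|^2\le\chi$ on $G_n$. With (5.7),

$$\|\hat a-\varphi\|^2\le Cq^2\kappa^{-\alpha/2}nH^2(\psi).$$

The smallest of the $\lfloor n/q\rfloor$ terms of this norm is at most $Cq^3\kappa^{-\alpha/2}H^2(\psi)\le\eta H^2(\psi)$. Let $i$ be its index and $\hat\mu$ the zigzag of $\hat a$. Then (5.6) holds with $c=m(x_i)-\hat\mu(x_i)$.

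Finally, let $v=I_{[-q-c,q-c]}$. By (5.6), $|\hat H(u)-H_v(u)|\le(2\eta)^{1/2}H(\psi)$ for $0\le u\le1$. By (5.4),

$$\frac{nx\psi\,\hat H^2(x\psi)}{L\log n}\to x^{1+\alpha}$$

uniformly for $x\in[0,2]$ and on $G_n$. Hence $\hat\psi/\psi\to1$. □

**PROOF OF THEOREM 1.** We work on the event of Lemma 1. If $k\le\ell$ and $|\tau-nt_j|>k$ for all $j$, the lemma applies with $d=0$ and $\omega=L'\ell/n$. Such a pair $(\tau,k)$ is not flagged. If $\tau=\lceil nt_j\rceil$ and $k=\lceil C_1\log n\rceil$ with $C_1$ large, then $|D^\pm-d_j|\le|d_j|/2$, and the pair is flagged.

The flagged pairs thus form $p$ nonempty groups, and the $j$th group has $|\tau-nt_j|\le k\le\ell$. The algorithm records exactly one pair from each group, one with the smallest $k$. Hence $\hat p=p$ and

$$|\hat\tau_j-nt_j|\le\lceil C_1\log n\rceil\le\ell .$$

For the runs in (2.7), Lemma 1 applies with $d=d_j$ and $\omega=L'(k_n+\ell)/n$. Both $D^--\omega_n$ and $D^++\omega_n$ are then $d_j+O((\log n/n)^{1/3})$, and $\hat d_j$ lies between them. □

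**PROOF OF THEOREM 2.** The assertion on $\hat\psi$ follows from Lemma 4. Under (A.2), Lemma 1 gives $D^--\omega_n\le d_j\le D^++\omega_n$ eventually, so $|\hat d_j-d_j|\le|\tilde d_j-d_j|$. Fix $j$ and $\theta\in(0,\frac12)$. Write $t=t_j$, $d=d_j$ and $\xi=\beta\theta/10$.

*Step 1: reduction.* Work on $G_n$, and let $\tau$ be any nonrandom integer with $|\tau-nt|\le\ell$. For $i\in I$ we have $m(x_i)=m_\pm(|i-\tau|/n)$, where

$$m_+(x)=r(\tau/n+x)+\sum_{k\le j}d_k,\qquad m_-(x)=r(\tau/n-x)+\sum_{k<j}d_k .$$

By (Z), there is a candidate $\nu^*$ with $|\nu^*_\pm+c-m_\pm|\le4\hat\psi/\kappa$ on $[0,W]$. In particular, $d(\nu^*)-d=o(\psi)$.

Call $\nu$ *bad* if $|d(\nu)-d|\ge2(1+\theta)\psi$. We shall show that, almost surely, for all large $n$ and all such $\tau$, no bad candidate beats $\nu^*$. This gives $R(\nu^*)\le(1+2\theta+o(1))\psi$. Since $\hat\tau_j$ is eventually one of these $\tau$, (2.6) then proves (3.3) as $\theta\downarrow0$.

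*Step 2: passage to the errors.* For a candidate $\nu$, put $e_i=\nu_i+c-m(x_i)$ for $i\in I$, and $e_i=0$ otherwise. Define $e^*$ from $\nu^*$ in the same way. By translation, $T(a^{\nu^*},a^\nu)$ equals the statistic $T(a,b)$ computed from the $\varepsilon_i$, with

$$a_i=\hat g(\cdot+c-e_i^*),\qquad b_i=\hat g(\cdot+c-e_i),\qquad w_{n,i}=w(\cdot+m(i/n)).$$

These weights satisfy the condition of Lemma 3. Write $s[e]=(s_{e_i})$, so that $s[0]$ is the family of true root densities. We have $|I|\le Cn\psi$ and $|\nu_i|\le2q$. Hence (5.6), (5.3) and (3.1) give

$$\|a-s[0]\|^2+\|b-s[e]\|^2\le C\eta\log n. \tag{5.8}$$

All indices in $I$ exceed $n/q$. Lemma 2 therefore applies conditionally on $(\varepsilon_i)_{i\le n/q}$, and probabilities for an individual pair $(\tau,\nu)$ are understood in this sense. The number of pairs is at most $(2\ell+1)(2q\kappa/\hat\psi+1)^24^\kappa\le n^2$.

*Step 3: distant candidates.* Fix $K$ with $(K-5)^{\alpha/2}\ge40$, and suppose that $\max|e_i|>K\psi$. The functions $E_\pm=\nu_\pm+c-m_\pm$ are $2L$-Lipschitz, and $2LW\le5\psi$. Thus $|e_i|\ge(K-5)\psi$ throughout one side of $I$, and this side has at least $n\psi/L$ indices. By (5.5), $\|s[e]-s[0]\|^2\ge20\log n$. By (5.8) and Lemma 2(i),

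$$P(T(a,b)\ge0)\le n^{-4}. \tag{5.9}$$

*Step 4: separation of the other bad candidates.* From now on, $\nu$ is bad and $\max|e_i|\le K\psi$. Since $E_+(0)-E_-(0)=d(\nu)-d$, there are $A_\pm\ge0$ with $A_++A_-=2(1+\theta)$ and $|E_\pm(0)|\ge A_\pm\psi$. Hence

$$|E_\pm(x)|\ge(A_\pm\psi-2Lx)_+ ,$$

and this lower bound vanishes before $x=W$. Apply (5.4) and approximate the sum by an integral, noting that $\ell=o(n\psi)$. By convexity,

$$\sum_iH^2(e_i)\ge n\psi H^2(\psi)\Big\{\frac{A_+^{1+\alpha}+A_-^{1+\alpha}}{2L(1+\alpha)}-o(1)\Big\}\ge(\beta+10\xi-o(1))\log n. \tag{5.10}$$

The error bounds that (5.10) yields directly need not be summable over $n$. We therefore treat nearby sample sizes together.

*Step 5: blocks of sample sizes.* Put $B_N=\lceil N\psi_N/\kappa_N\rceil=N^{1-\beta+o(1)}$, where $\kappa_N$ is $\kappa$ at sample size $N$. Split the large integers into consecutive blocks. A block starting at $N$ has length $B_N$, except that it is cut short when $q$ changes. Thus $q$ and $w$ are constant within each block.

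For the block starting at $N$, split the indices $i$ into consecutive cells of length $B_N$. Let $\mathcal E_N$ be the nonrandom set of sequences $e'$ with the following properties:

- $e'$ is constant on cells, and vanishes on cells that do not meet $\{i:|i-Nt|\le3N\psi_N/L\}$;
- its values lie in $(\psi_N/\kappa_N)\mathbb Z\cap[-2K\psi_N,2K\psi_N]$;
- $\sum_iH^2(e_i')\ge(\beta+5\xi)\log N$.

Then $|\mathcal E_N|\le(C\kappa_N)^{C\kappa_N}=N^{o(1)}$.

For $n$ in the block, let $S_n(e')=T(s[0],s[e'])$, computed from the $\varepsilon_i$ with weights $w_{n,i}$. Only indices with $e'_i\ne0$ contribute. Put

$$\Omega_N=\Big\{\max_{e'\in\mathcal E_N}S_N(e')\ge-3\xi\log N\Big\}.$$

By Lemma 2(i) and (5.4), $Ee^{S_N(e')}\le N^{-\beta-5\xi+o(1)}$ uniformly on $\mathcal E_N$. Hence

$$P(\Omega_N)\le N^{-\beta-2\xi+o(1)}\le B_NN^{-1-\xi}.$$

Over blocks of full length, these bounds sum to at most $C\sum_nn^{-1-\xi}$. There is at most one shortened block for each value of $q$, and their starting points grow doubly exponentially. So, almost surely, only finitely many $\Omega_N$ occur.

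*Step 6: comparison within a block.* Let $n$ lie in the block starting at $N$, and let $e$ be as in Step 4. Call a cell *regular* if it lies within one side of $I$ and does not meet $[Nt,nt]$. At most six other cells meet $I$. On a regular cell, let $e'$ be the first value of $e$ there, rounded to $(\psi_N/\kappa_N)\mathbb Z$. On all other cells let $e'=0$.

On regular cells, $|e_i-e_i'|\le C\psi/\kappa$. Therefore, by (5.3) and (5.4),

$$\sum_iH^2(e_i-e_i')\le C\big(n\psi\kappa^{-\alpha/2}+B_N\big)H^2(\psi)\le C\eta\log n. \tag{5.11}$$

By (5.10), (5.11) and the triangle inequality, $e'\in\mathcal E_N$. Also $\sum_iH^2(e'_i)\le C\log n$. Now write

$$T(a,b)=\{T(a,b)-S_n(e')\}+\{S_n(e')-S_N(e')\}+S_N(e').$$

For the first term, use Lemma 2(ii) with $\lambda=5/\xi$, together with (5.8) and (5.11). This gives

$$P\big(T(a,b)-S_n(e')\ge\xi\log n\big)\le\exp\{(-5+Cq^{2\lambda}\eta^{1/2})\log n\}\le n^{-4}. \tag{5.12}$$

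If $e'_i\ne0$, no jump separates $i/n$ from $i/N$. Hence $|w_{n,i}-w_{N,i}|\le LB_N/N\le\psi$, and Lemma 2(iii) gives

$$P\big(S_n(e')-S_N(e')\ge\xi\log n\big)\le\exp\{(-\xi/\psi+Cq)\log n\}\le n^{-4}. \tag{5.13}$$

Outside $\Omega_N$ and the events in (5.12) and (5.13), we have $T(a,b)<2\xi\log n-3\xi\log N<0$.

Over all pairs $(\tau,\nu)$, the events in (5.9), (5.12) and (5.13) have total probability at most $2n^{-2}$. Since also $P(G_n^c)\le n^{-2}$, the Borel–Cantelli lemma and Step 5 prove the claim of Step 1. □

**PROOF OF THEOREM 3.** We encode a sequence of signs in the jump size, and show that each sign is misread with probability at least $1/8$ at some sample size in a suitable range. The second-moment bound for a mixture is familiar from supremum-norm problems; see Korostelev (1993) and Dümbgen and Spokoiny (2001). Here the mixture runs over sample sizes which share their errors.

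*Step 1: one range of sample sizes.* Fix $\theta\in(0,1)$. For large $N$, put $\delta=(1-\theta)\psi_N$. Choose a set $\mathcal N$ of $M=N^{\beta+o(1)}$ odd integers in $[N,N+N/\log N]$, with mutual distances greater than $4N\delta/L$. The windows

$$J_n=\{i:|i/n-\tfrac12|<\delta/(2L)\},\qquad n\in\mathcal N,$$

are disjoint and lie above $N/4$. Put

$$u_{n,i}=\tfrac12\operatorname{sgn}(i/n-\tfrac12)\,\big(\delta-2L|i/n-\tfrac12|\big)_+ .$$

Let $p_\pm$ be the density of $(\varepsilon_i\pm u_{n,i})_{i\in J_n}$. We claim that, for large $N$ and every $n\in\mathcal N$,

$$\int\min(p_+,p_-)\ge1/M. \tag{5.14}$$

By (5.4) with $v\equiv1$, $\sum_iH^2(2u_{n,i})\le(\beta(1-\theta)+o(1))\log N$, and the terms tend to $0$ uniformly. Hence

$$\rho:=\int(p_+p_-)^{1/2}=\prod_i\big(1-H^2(2u_{n,i})\big)\ge N^{-\beta(1-\theta)+o(1)}.$$

Let $E_*$ denote expectation under the product density $(p_+p_-)^{1/2}/\rho$. Write $\Lambda=\log(p_+/p_-)=\sum_i\Lambda_i$. The inequality $ab\log^2(a/b)\le(a-b)^2$ gives

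$$E_*\Lambda_i^2\le\frac{8H^2(2u_{n,i})}{1-H^2(2u_{n,i})}.$$

Since $u_{n,n-i}=-u_{n,i}$, the variable $\Lambda_{n-i}$ has the law of $-\Lambda_i$. Thus $E_*\Lambda=0$ and $E_*\Lambda^2=O(\log N)$. By Jensen's inequality,

$$\int\min(p_+,p_-)=\rho\,E_*e^{-|\Lambda|/2}\ge\rho\,e^{-C(\log N)^{1/2}},$$

which proves (5.14).

*Step 2: guessing a sign.* Let $\sigma$ be a uniform random sign, independent of the errors. Suppose that, for each $n\in\mathcal N$, a guess of $\sigma$ is made from $(\varepsilon_i+\sigma u_{n,i})_{i\le n}$. Let $\mathcal W$ be the event that some guess is wrong. We show that, conditionally on the errors outside the windows,

$$P(\mathcal W)\ge1/8. \tag{5.15}$$

Let $\pi_n$ be the probability density proportional to $\min(p_+,p_-)$. For each value of $\sigma$, define a law $Q_\sigma$ for the errors in the windows as follows. Choose $n\in\mathcal N$ uniformly, draw $X$ from $\pi_n$, and set $\varepsilon_i=X_i-\sigma u_{n,i}$ on $J_n$. The other errors keep their original law.

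By (5.14), $dQ_\sigma/dP$ is an average of $M$ independent variables with mean $1$ and values in $[0,M]$. Its second moment is therefore at most $2$. Given the chosen $n$, the data for that sample size have the same law under $Q_+$ and $Q_-$. Averaged over $\sigma$, the corresponding guess is wrong with probability $1/2$. The Cauchy–Schwarz inequality now gives

$$\tfrac12\le\tfrac12\sum_\sigma Q_\sigma(\mathcal W)\le\big(2P(\mathcal W)\big)^{1/2},$$

which is (5.15).

*Step 3: one regression function.* Let $\theta_k=1/(k+2)$. Choose $N_1,N_2,\dots$ in turn, so large that Step 1 applies to $(\theta_k,N_k)$. Denote the resulting $\delta$ and $\mathcal N$ by $\delta_k$ and $\mathcal N_k$. We also require

$$\delta_1\le\tfrac12,\qquad N_{k+1}>8N_k,\qquad\delta_{k+1}\le\min\{\theta_k\delta_k,\ L/(2N_k)\}.$$

With $\operatorname{sgn}0=1$, put

$$h_k(x)=\tfrac12\operatorname{sgn}(x-\tfrac12)\min\big\{(\delta_k-2L|x-\tfrac12|)_+,\ \delta_k-\delta_{k+1}\big\},\qquad m=I_{[1/2,1]}+\sum_k\sigma_kh_k,$$

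where the $\sigma_k$ are independent uniform signs, independent of the errors. The $h_k$ have slopes $0$ or $\pm L$, and their nonzero slopes occur on disjoint sets. So $m$ satisfies (A.2). Its only jump is at $\frac12$, with size

$$d_1=1+\sum_k\sigma_k(\delta_k-\delta_{k+1})\in[\tfrac12,\tfrac32].$$

Each $n\in\mathcal N_k$ is odd, so $|x_i-\frac12|\ge1/(4N_k)\ge\delta_{k+1}/(2L)$. Hence $h_k(x_i)=u_{n,i}$, and $h_l(x_i)=0$ for $l>k$. For such $n$, guess $\sigma_k$ by the sign of

$$\bar d_n-1-\sum_{l<k}\sigma_l(\delta_l-\delta_{l+1}).$$

A wrong guess implies $|\bar d_n-d_1|\ge\delta_k-2\delta_{k+1}=(1-o(1))\psi_n$, as $k\to\infty$.

Let $\mathcal W_k$ be the event that the guess is wrong for some $n\in\mathcal N_k$. Let $\mathcal F_k$ be generated by $\sigma_1,\dots,\sigma_k$ and $\varepsilon_1,\dots,\varepsilon_{2N_k}$. Then $\mathcal W_k\in\mathcal F_k$. The windows of $\mathcal N_k$ lie above $2N_{k-1}$, so (5.15) gives $P(\mathcal W_k\mid\mathcal F_{k-1})\ge1/8$.

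By Lévy's conditional Borel–Cantelli lemma, infinitely many $\mathcal W_k$ occur almost surely. By Fubini's theorem, (3.4) holds for almost every fixed sequence of signs. □

**PROOF OF THEOREM 4.** Lemmas 1–4 and Theorem 1 use no relation between different sample sizes. With the new definition of $\hat\psi$, the last paragraph of the proof of Lemma 4 gives

$$\frac n{L\log n}\int_0^{x\psi}\hat H^2\to\frac{x^{1+\alpha}}{1+\alpha}$$

uniformly on $[0,2]$. Hence $\hat\psi/\psi_n^*\to1$. Note also that $n\psi_n^*H^2(\psi_n^*)\sim(1+\alpha)L\log n$.

Steps 1–4 of the proof of Theorem 2 hold with $\psi_n^*$ in place of $\psi$, and the right side of (5.10) becomes $(1+\theta-o(1))\log n$. By (5.4), (5.8) and Lemma 2(i), each candidate of Step 4 beats $\nu^*$ with probability at most $n^{-1-\theta+o(1)}$. Its starting values are within $C\psi$ of $m_\pm(0)-c$. There are thus at most $(2\ell+1)(C\kappa)^24^\kappa=n^{o(1)}$ such pairs $(\tau,\nu)$. The Borel–Cantelli lemma gives the upper bound.

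For the lower bound, take $\delta=(1-\theta)\psi_N^*$ in the proof of Theorem 3, and let $\mathcal N$ contain all odd integers in $[N,N+N/\log N]$. The windows now involve independent errors automatically. We have $M=N^{1+o(1)}$ and $\rho\ge N^{-(1-\theta)+o(1)}$, so (5.14) holds. Steps 2 and 3 are unchanged, with $\mathcal F_k$ generated by $\sigma_1,\dots,\sigma_k$ and the errors of all samples of size at most $2N_k$. □
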